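# Adversarial quantum channel discrimination with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a quantum Stein's lemma, with strong converse, for every pair of finite-dimensional, time-homogeneous channels with internal memory, when an adaptive adversary prepares the initial memory, chooses the inputs and receives the environment. No ergodicity, mixing or support condition is needed. This gives the best rate of time-homogeneous relative entropy accumulation that is uniform in the initial states. The method also gives the Stein exponents of any two translation-invariant finitely correlated states, at all but finitely many error thresholds. The condition on the initial memory cannot simply be dropped: we construct a finite-memory source, started in a fixed pure state, that has no Stein exponent at any threshold and no relative entropy rate. Finally, the adversarial exponent is approximated by convex programs with explicit error when both channels have positive definite Choi operators, but it is uncomputable in general.

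---

A device that is used many times rarely starts afresh at each use. Residual excitations or hidden registers carry information from one round to the next, and the device is then a quantum channel with internal memory [1]. Deciding which of two such processes produced a sequence of outputs is a basic task in verification. For independent copies of a state, the task is governed by the quantum Stein's lemma [2,3]. If the type-I error is kept below a threshold $\varepsilon$, the optimal type-II error decays exponentially, at a rate given by the relative entropy. That this rate does not depend on $\varepsilon$ is the strong converse property.

Fang, Fawzi and Fawzi [4] extended the lemma to a memoryless channel operated by an adversary, who picks the inputs adaptively and collects the environment. They also placed entropy accumulation [5,6] in this framework and derived a relative entropy accumulation theorem for processes with memory. That theorem is a lower bound. In effect it lets the adversary overwrite the memory in every round, so it can vanish for processes that are easy to tell apart. In the memoryless case, their matching upper bound comes from a generalized asymptotic equipartition property (AEP) [7], which requires permutation invariance and closure under tensor products. Memory destroys both properties.

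Other results leave this gap open. The recent strong converses for best-case discrimination [8–10] concern memoryless channels. Those of [11] concern games with a jammer and composite problems such as arbitrarily varying alternatives. Without an adversary, Stein's lemma is known for an ergodic source against an i.i.d. alternative [12], and correlated alternatives have been treated under mixing or factorization conditions [13–15]. So a basic question remains: does every pair of finite-memory quantum processes have a Stein exponent?

This work shows that the answer depends on how the memory is prepared. If the adversary prepares it, the exponent always exists and the strong converse always holds. If it starts in a fixed pure state, the exponent can fail to exist at every threshold, even without an adversary. This failure has no analogue for classical hidden Markov models, whose normalized log-likelihood ratio converges almost surely from any initial distributions [16]. We also show that two other features of the memoryless theory are lost: adaptivity can help the adversary, and the exponent can be uncomputable.

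*Adversarial discrimination with memory.—* All systems are finite-dimensional and logarithms are natural. The null hypothesis is a channel $\mathcal N\in\mathrm{CPTP}(SA:SB)$, with internal memory $S$, input $A$ and output $B$. As in [4], the alternative may be any completely positive map $\mathcal M\in\mathrm{CP}(SA:SB)$. The dimensions of $S$ and $A$ may differ between the two hypotheses.

The adversary knows which hypothesis holds and prepares an arbitrary state on $SA_1R_1$. In round $i$, a Stinespring dilation of the device maps $SA_i$ to $SB_iE_i$. The tester receives $B_i$, and the adversary applies a channel from $E_iR_i$ to $A_{i+1}R_{i+1}$. The private registers $R_i$ may be arbitrarily large, but the adversary never acts on $S$ after the preparation.

Let $\mathscr A_n$ and $\mathscr B_n$ be the sets of operators on $B_1\cdots B_n$ obtainable in this way from $\mathcal N$ and $\mathcal M$. A test $0\le T\le I$ has errors

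$$\alpha(T)=\max_{\rho\in\mathscr A_n}\operatorname{Tr}[\rho(I-T)],\qquad \beta(T)=\max_{\sigma\in\mathscr B_n}\operatorname{Tr}[\sigma T].$$

We set $\beta_{n,\varepsilon}=\min\{\beta(T):\alpha(T)\le\varepsilon\}$.

*Stein's lemma with memory.—* Write $D$, $D_{\rm M}$ and $D_{{\rm H},\varepsilon}$ for the Umegaki, measured and hypothesis testing relative entropies. A divergence between two sets means its infimum over pairs of elements. Define

$$D^{\rm adv}(\mathcal N\|\mathcal M):=\sup_{n\ge1}\frac1nD_{\rm M}(\mathscr A_n\|\mathscr B_n)\in(-\infty,+\infty].$$

A state $\omega$ of the infinite chain of output systems is *ergodic* if it is an extreme point of the translation-invariant states. Its marginal on $n$ consecutive sites is denoted by $\omega_n$.

**Theorem 1** (Adversarial Stein's lemma with memory). *Let $\mathcal N\in\mathrm{CPTP}(SA:SB)$ and $\mathcal M\in\mathrm{CP}(SA:SB)$.*

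*(i) For every $\varepsilon\in(0,1)$,*

$$\lim_{n\to\infty}-\frac1n\log\beta_{n,\varepsilon}=\lim_{n\to\infty}\frac1nD(\mathscr A_n\|\mathscr B_n)=D^{\rm adv}(\mathcal N\|\mathcal M).$$

*(ii) There is an ergodic state $\omega$, with $\omega_n\in\mathscr A_n$ for all $n$, such that replacing $\mathscr A_n$ by $\{\omega_n\}$ leaves the exponent unchanged.*

*(iii) Suppose instead that the memories of $\mathcal N$ and $\mathcal M$ start in fixed full-rank states $\mu$ and $\nu$, uncorrelated with the adversary. Then the exponent exists and equals $D^{\rm adv}(\mathcal N\|\mathcal M)$ for $0<\varepsilon<1/\operatorname{Tr}\mu^{-1}$.*

For trivial memory, the main theorem of [4] identifies $D^{\rm adv}$ with the regularized minimum output channel divergence, which non-adaptive strategies attain. With a memory of dimension $d$, the adaptive exponent can be $0$ while the non-adaptive one is $2\log d$ (Section III D).

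One might expect a fixed initial memory to do no more than make the exponent depend on $\varepsilon$. The next theorem rules this out.

**Theorem 2** (A finite-memory source without a Stein exponent). *There are a channel $\mathcal M\in\mathrm{CPTP}(S:SB)$ with $|B|=5$ and a pure initial memory state whose outputs $\sigma_n$ have the following property. For $\rho_n=|0\rangle\langle0|^{\otimes n}$ and every $\varepsilon\in(0,1)$, the sequences*

$$\tfrac1nD_{{\rm H},\varepsilon}(\rho_n\|\sigma_n)\qquad\text{and}\qquad\tfrac1nD(\rho_n\|\sigma_n)$$

*are bounded, and the upper and lower limits of each differ by $\frac23\log2$.*

The source emits superpositions of two consecutive configurations of a rewriting system. A good test must be almost orthogonal to all of them, so it follows an entire computation, much as a history state does [17]. The source needs finite memory because it checks only one step. The computation, however, passes through phases of doubling length, and these appear in the error probability.

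*Equipartition and proof outline for Theorem 1.—* For a set $\mathscr C$ of positive semidefinite operators, let $h_{\mathscr C}(X)=\sup_{\sigma\in\mathscr C}\operatorname{Tr}[\sigma X]$. Call a sequence of such sets $\mathscr C_n$ on $B^{\otimes n}$ *submultiplicative* if

$$h_{\mathscr C_{n+m}}(X\otimes Y)\le h_{\mathscr C_n}(X)\,h_{\mathscr C_m}(Y)\qquad\text{for all }X,Y\ge0. \tag{1}$$

This is the polar-set assumption of [7]. Our devices satisfy it, because the state left after a measurement of the first $n$ outputs is one that the adversary could have prepared at the start. No other structural assumption is needed.

**Theorem 3** (AEP for submultiplicative hypotheses). *Let $\mathscr A_n$ be nonempty compact convex sets of states on $B^{\otimes n}$. Let $\mathscr B_n$ be a submultiplicative sequence of nonempty compact convex sets of positive semidefinite operators. Suppose that either*

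*(a) the sequence $\mathscr A_n$ is submultiplicative, or*

*(b) $\mathscr A_n=\{\omega_n\}$ for an ergodic state $\omega$.*

*Put $\Lambda=\sup_n\frac1nD_{\rm M}(\mathscr A_n\|\mathscr B_n)$. Then, for every $\varepsilon\in(0,1)$,*

$$\lim_{n\to\infty}-\frac1n\log\beta_{n,\varepsilon}=\lim_{n\to\infty}\frac1nD_{{\rm H},\varepsilon}(\mathscr A_n\|\mathscr B_n)=\lim_{n\to\infty}\frac1nD(\mathscr A_n\|\mathscr B_n)=\Lambda .$$

Case (a) removes permutation invariance and tensor-product closure from the limit statement of [7], though without its explicit convergence rate. Case (b) extends the ergodic Stein's lemma of [12] to adversarial alternatives with memory.

For the achievable part, the tester repeats one measurement on consecutive blocks, as in [18]. For the converse, we combine this test $T$ with a supposedly better test $T'$ through the operator inequality

$$\log(I+uT+vT')\ \ge\ T\log\frac{1+u}{2}+T'\log\Big(1+\frac vu\Big),\qquad u\ge1,\ v\ge0. \tag{2}$$

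The test $T$ already accounts for almost all of the measured relative entropy, so $T'$ must accept with vanishing probability. This type of argument is due to Hayashi and Yamasaki [19], and a general theorem for upgrading Stein's lemmas to strong converses appears in [11]. Inequality (2) lets us carry it out at a single blocklength, without ever concatenating the adversary's strategies.

*Exact relative entropy accumulation.—* When $A$ is trivial, the model is the time-homogeneous case of the accumulation setting in [4]. Let $\rho_n(\mu)$ and $\sigma_n(\nu)$ be the outputs from initial memory states $\mu$ and $\nu$.

**Corollary 4** (Optimal accumulation rate). *For $\mathcal N\in\mathrm{CPTP}(S:SB)$, $\mathcal M\in\mathrm{CP}(S:SB)$ and $\varepsilon\in(0,1)$,*

$$\lim_{n\to\infty}\frac1n\inf_{\mu,\nu}D_{{\rm H},\varepsilon}\big(\rho_n(\mu)\|\sigma_n(\nu)\big)=D^{\rm adv}(\mathcal N\|\mathcal M).$$

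For example, let each device emit its stored bit and then store a fresh one, drawn from $p$ or from $q$. The rate in [4] is zero, whereas $D^{\rm adv}=D(p\|q)$.

A channel started in an invariant state of its memory generates a translation-invariant state of the chain. We call such states *finitely correlated*; they are the C\*-finitely correlated states of [20]. Each is a finite mixture of ergodic states [20, Section 3]. Relative entropy rates with respect to them were studied in [13].

**Corollary 5** (Finitely correlated states). *Let $\tau$ be finitely correlated, and let $\omega=\sum_jp_j\omega^j$ be a finite mixture of ergodic states. Then $d_j=\lim_n\frac1nD(\omega^j_n\|\tau_n)$ exists in $[0,\infty]$. For every $\varepsilon\in(0,1)$ that is not a sum of some of the $p_j$,*

$$\lim_{n\to\infty}\frac1nD_{{\rm H},\varepsilon}(\omega_n\|\tau_n)=\min\Big\{d_j:\sum_{i:\,d_i\le d_j}p_i>\varepsilon\Big\}.$$

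*Computability.—* The sets $\mathscr A_m$ and $\mathscr B_m$ have semidefinite descriptions, so $D(\mathscr A_m\|\mathscr B_m)$ is a finite convex program. Let $\mathcal R$ be the channel that replaces every input on $SA$ by the maximally mixed state on $SB$.

**Theorem 6** (Computability of the exponent).

*(i) Let $\mathcal N,\mathcal M$ be channels with positive definite Choi operators and memory dimensions at most $d$. Choose $\delta>0$ so that $\mathcal N-\delta\mathcal R$ and $\mathcal M-\delta\mathcal R$ are completely positive. Then, for all $m\ge1$,*

$$-\frac{2+\log\big(1+m\log(|B|^2/\delta)\big)}{m}\le D^{\rm adv}(\mathcal N\|\mathcal M)-\frac{D(\mathscr A_m\|\mathscr B_m)}m\le\frac{2d}{\delta m}\log\frac{2|B|^2}{\delta}.$$

*(ii) Let $\mathcal M$ emit independent trits with the uniform distribution $q_0$, and fix a rational distribution $q\ne q_0$. Given a channel $\mathcal N$ with rational Choi operator, and the promise that $D^{\rm adv}(\mathcal N\|\mathcal M)$ is either $0$ or $D(q\|q_0)$, it is undecidable which case holds.*

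Part (ii) uses probabilistic automata, as does the uncomputability of capacities with memory in [21]. Here the reduction must also withstand an adversarial initial state. We achieve this with a check that the adversary can pass with certainty, using the environment, exactly when an acceptance probability is at least $1/2$. The check adapts the perfect-completeness idea of Kitaev and Watrous [22].

*Discussion.—* In the worst-case setting, the strong converse needs only one fact: whatever the device can become, the adversary could have started it that way. Theorem 2 shows that finite memory alone does not even guarantee an exponent. It also matters that the tester has no inputs. With tester-controlled inputs, the strong converse already fails for one bit of classical memory (Section III D).

Two questions remain open. We do not determine the exponent at large $\varepsilon$ for general controlled devices with fixed full-rank initial memories. Also, the programs in Theorem 6(i) have size exponential in $m$, and we do not know whether the efficient algorithm of the memoryless case has an analogue.

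---

# Supplemental Material

## I. Preliminaries

### A. Divergences

For a state $\rho$ and $\sigma\ge0$, set $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$ if $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and $+\infty$ otherwise. The quantity $D_{\rm M}\le D$ is the supremum of the classical relative entropy over measurements. Finally,

$$D_{{\rm H},\varepsilon}(\rho\|\sigma)=-\log\min\{\operatorname{Tr}\sigma T:\ 0\le T\le I,\ \operatorname{Tr}\rho T\ge1-\varepsilon\}.$$

We use the variational formula of [23],

$$D_{\rm M}(\rho\|\sigma)=\sup_{X>0}\{\operatorname{Tr}\rho\log X+1-\operatorname{Tr}\sigma X\}.$$

Rescaling $X$ gives, for $\sigma\neq0$,

$$\operatorname{Tr}\rho\log X\le D_{\rm M}(\rho\|\sigma)+\log\operatorname{Tr}\sigma X. \tag{S1}$$

The expression in the variational formula is concave in $X$ and affine in $(\rho,\sigma)$. For compact convex sets, Sion's minimax theorem and the same rescaling therefore give, as in [7],

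$$D_{\rm M}(\mathscr A\|\mathscr B)=\sup\Big\{\min_{\rho\in\mathscr A}\operatorname{Tr}\rho\log X:\ X>0,\ h_{\mathscr B}(X)\le1\Big\}. \tag{S2}$$

The infimum defining the left-hand side is attained, by lower semicontinuity.

### B. The adversary's strategies

The following is the usual semidefinite description of a party who holds a purification; compare [22].

**Lemma 7** (Strategies as extensions). *An operator $\sigma$ belongs to $\mathscr B_n$ if and only if there are $\xi^t\ge0$ on $B_1\cdots B_{t-1}SA$, for $1\le t\le n$, with*

$$\operatorname{Tr}\xi^1=1,\qquad\operatorname{Tr}_A\xi^{t+1}=\mathcal M(\xi^t),\qquad\sigma=\operatorname{Tr}_S\mathcal M(\xi^n). \tag{S3}$$

*The same holds for $\mathscr A_n$ and $\mathcal N$. Both sequences of sets are compact, convex and submultiplicative.*

*Proof.* Given a strategy, let $\xi^t$ be the marginal just before round $t$. The adversary's updates preserve the trace and do not act on $S$ or on the outputs. This gives (S3).

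Conversely, let the adversary start from a purification of $\xi^1$. After round $t$, the system $E_tR_t$ purifies $\mathcal M(\xi^t)$. A purification of $\xi^{t+1}$ purifies the same operator, so it is reached by an isometry on $E_tR_t$.

The solutions of (S3) form a compact convex set. For (1), take a solution of length $n+m$ and put $\tilde\xi^t=\operatorname{Tr}_{B_1\cdots B_n}[X\xi^{n+t}]$. These operators are positive and satisfy the same recursion, and $\operatorname{Tr}\tilde\xi^1\le h_{\mathscr B_n}(X)$. Their final output is therefore $\operatorname{Tr}\tilde\xi^1$ times an element of $\mathscr B_m$. Pairing it with $Y$ proves (1). $\square$

## II. Proof of the equipartition theorem

We prove Theorem 3, using Lemmas 8 and 9 of Section VI. Write $a_n=D_{\rm M}(\mathscr A_n\|\mathscr B_n)$, and fix $b\ge1$ with $h_{\mathscr B_1}(I)\le e^{b-1}$. Then $h_{\mathscr B_n}(I)\le e^{n(b-1)}$ and $a_n\ge-n(b-1)$. In particular, $\Lambda+b\ge1$.

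*1) Existence of the limits.* The marginal of an element of $\mathscr A_n$ on $m$ consecutive sites belongs to $\mathscr A_m$. In case (b), this is translation invariance. In case (a), Eq. (1) gives $h_{\mathscr A_n}(I\otimes X\otimes I)\le h_{\mathscr A_m}(X)$ for $X\ge0$. Adding multiples of $I$ extends this to Hermitian $X$, and the claim follows by convex separation.

Taking tensor products of feasible operators in (S2) now gives $a_{n+m}\ge a_n+a_m$, as in [7]. By Fekete's lemma, $a_n/n\to\Lambda$. If $\Lambda<\infty$, Lemma 9 applied to a pair attaining $a_n$ gives

$$a_n\le D(\mathscr A_n\|\mathscr B_n)\le a_n+O(\log n).$$

If $\Lambda=\infty$, the first inequality suffices. Hence $D(\mathscr A_n\|\mathscr B_n)/n\to\Lambda$. This step also applies to $\mathscr A_n=\{\omega_n\}$ for any translation-invariant $\omega$.

*2) Achievable part.* We show that, for every $r<\Lambda$, there are tests $T_n$ with

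$$\alpha(T_n)\to0,\qquad\beta(T_n)\le e^{-nr}\quad\text{for large }n. \tag{S4}$$

By (S2), there are $r'>r$, an integer $m$ and $X>0$ such that

$$h_{\mathscr B_m}(X)\le1,\qquad g:=\min_{\rho\in\mathscr A_m}\operatorname{Tr}\rho\log X>mr'.$$

In case (a), let $k=\lfloor n/m\rfloor$ and $Z=X^{\otimes k}\otimes I$. Let $T_n$ be the spectral projector $\{Z\ge e^{kmr'}\}$. Submultiplicativity gives $\beta(T_n)\le e^{mb-kmr'}$. For $s>0$ we have $I-T_n\le e^{skmr'}Z^{-s}$, so

$$\alpha(T_n)\le\big[e^{smr'}h_{\mathscr A_m}(X^{-s})\big]^k=\big[1-s(g-mr')+O(s^2)\big]^k .$$

For a small fixed $s$, this tends to zero.

In case (b), the state need not be ergodic under the shift by $m$ sites, so we use all $m$ offsets. Let $k=\lfloor n/m\rfloor-1$. For $0\le j<m$, put

$$Z_j=I^{\otimes j}\otimes X^{\otimes k}\otimes I,\qquad P_j=\{Z_j\ge e^{kmr'}\}.$$

Then $\beta(P_j)\le e^{2mb-kmr'}$. Lemma 8(i) gives a test $T_n$ with $\frac n{n+1}P_j\le T_n\le n\sum_iP_i$ for every $j$. It satisfies the required bound on $\beta$.

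To bound $\alpha$, work in the GNS representation of $\omega$, with cyclic vector $\Omega$. The operators $G_{j,k}=k^{-1}\log Z_j$ are averages of translates of $\log X$. By the mean ergodic theorem, $G_{j,k}\Omega$ converges as $k\to\infty$. The $G_{j,k}$ are uniformly bounded, and their commutators with any local operator tend to zero in norm. They therefore converge strongly to central elements $G_j$.

The average $m^{-1}\sum_jG_j$ is central and translation invariant, so by ergodicity it equals $gI$. Hence there are orthogonal central projections $e_j$, summing to $I$, with $G_je_j\ge ge_j$. Choose a continuous $F\ge0$ that equals $1$ on $(-\infty,mr']$ and vanishes on $[g,\infty)$. Then

$$\omega\big(e_j(I-P_j)\big)\le\omega\big(e_jF(G_{j,k})\big)\longrightarrow\omega\big(e_jF(G_j)\big)=0 .$$

Consequently $\omega(T_n)\ge\frac n{n+1}\sum_j\omega(e_jP_j)\to1$. This proves (S4).

*3) Strong converse part.* Assume $\Lambda<\infty$, and let $(\rho_n,\sigma_n)$ attain $a_n$. We claim that, for $r_+>\Lambda$ and any tests $T_n'$,

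$$\operatorname{Tr}\sigma_nT'_n\le e^{-nr_+}\ \text{for large }n\quad\Longrightarrow\quad\operatorname{Tr}\rho_nT_n'\to0. \tag{S5}$$

Take $r\in(\Lambda-1,\Lambda)$ and the tests $T_n$ of (S4). Put

$$Y=I+e^{n(b+r)}T_n+e^{n(b+r_+)}T_n'.$$

For large $n$ we have $\operatorname{Tr}\sigma_nY\le3e^{nb}$. Inequality (2) and (S1) give

$$\big(n(b+r)-\log2\big)\operatorname{Tr}\rho_nT_n+n(r_+-r)\operatorname{Tr}\rho_nT_n'\le\operatorname{Tr}\rho_n\log Y\le n(\Lambda+b)+\log3 .$$

Since $\operatorname{Tr}\rho_nT_n\to1$,

$$\limsup_n\operatorname{Tr}\rho_nT_n'\le\frac{\Lambda-r}{r_+-r}.$$

Letting $r\uparrow\Lambda$ proves (S5). Thus, for large $n$,

$$-\log\beta_{n,\varepsilon}\le D_{{\rm H},\varepsilon}(\mathscr A_n\|\mathscr B_n)\le D_{{\rm H},\varepsilon}(\rho_n\|\sigma_n)\le nr_+ .$$

Together with (S4), this proves the theorem. If $\Lambda=\infty$, (S4) alone suffices. $\square$

## III. Proof of the Stein's lemma with memory

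Theorem 1(i) and Corollary 4 follow from Lemma 7 and Theorem 3(a). Below, $\Lambda=D^{\rm adv}(\mathcal N\|\mathcal M)$.

### A. An optimal ergodic source

We prove Theorem 1(ii). For a translation-invariant state $\omega$, step 1 of Section II gives

$$d(\omega):=\sup_m\frac1mD_{\rm M}(\omega_m\|\mathscr B_m)=\lim_m\frac1mD(\omega_m\|\mathscr B_m).$$

By (S2), $d$ is convex and weak\* lower semicontinuous. Let $\mathscr A_\infty$ be the set of translation-invariant states with $\omega_m\in\mathscr A_m$ for all $m$. On this set $d\ge\Lambda$. The subset $\mathscr K$ on which $d\le\Lambda$ is compact and convex.

We first show that $\mathscr K$ is nonempty. Let $(\rho_n,\sigma_n)$ attain $a_n$. Let $\bar\rho_{n,m}\in\mathscr A_m$ be the average of the marginals of $\rho_n$ over all intervals of length $m$. Along a subsequence of $n$, these averages converge for every $m$ to the marginals of a state $\omega\in\mathscr A_\infty$. If $\Lambda=\infty$, then $\omega\in\mathscr K$.

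Otherwise, take $X>0$ with $h_{\mathscr B_m}(X)\le1$. Let $Z_j$ be the product of copies of $X$ on all length-$m$ intervals in $\{1,\dots,n\}$ whose starting point is $j$ modulo $m$. Fewer than $2m$ sites are left over, so $\operatorname{Tr}\sigma_nZ_j\le e^{2mb}$. Applying (S1) and summing over $j$ gives

$$(n-m+1)\operatorname{Tr}\bar\rho_{n,m}\log X\le m(n\Lambda+2mb).$$

Hence $\operatorname{Tr}\omega_m\log X\le m\Lambda$, and $\omega\in\mathscr K$ by (S2).

Now let $\omega$ be an extreme point of $\mathscr K$. Suppose that $\omega=(\omega'+\omega'')/2$ with $\omega',\omega''$ translation invariant. For Hermitian $G$ on $m$ sites and $s>0$, Jensen's inequality and (1) give

$$e^{sk\operatorname{Tr}\omega'_mG}\le\operatorname{Tr}\big[\omega'_{km}(e^{sG})^{\otimes k}\big]\le2\,h_{\mathscr A_m}(e^{sG})^k.$$

Letting $k\to\infty$ and then $s\downarrow0$ yields $\operatorname{Tr}\omega'_mG\le h_{\mathscr A_m}(G)$. Thus $\omega'\in\mathscr A_\infty$, and likewise $\omega''\in\mathscr A_\infty$.

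The entropy of an equal mixture exceeds the average entropy by at most $\log2$. Hence $d(\omega)\ge\frac12d(\omega')+\frac12d(\omega'')$, which forces $\omega',\omega''\in\mathscr K$. By extremality they coincide, so $\omega$ is ergodic. Theorem 3(b) completes the proof. $\square$

### B. Full-rank initial memories

Put $c=\operatorname{Tr}\mu^{-1}$. Every state $\xi_{SF}$ satisfies

$$\xi_{SF}\le c\,\mu\otimes\xi_F. \tag{S6}$$

For a pure state, this follows from $\langle\xi|\mu^{-1}\otimes\xi_F^{-1}|\xi\rangle\le c$, with the inverse taken on the support. The general case follows by linearity.

Apply (S6) with $F=A_1R_1$. It shows that each element of $\mathscr A_n$ is at most $c$ times an output obtainable from $\mu$. The same holds for $\mathscr B_n$ and $\nu$, with $c'=\operatorname{Tr}\nu^{-1}$. For $c\varepsilon<1$, the optimal error $\beta^{\mu,\nu}_{n,\varepsilon}$ with fixed initial memories therefore satisfies

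$$\beta_{n,c\varepsilon}/c'\le\beta^{\mu,\nu}_{n,\varepsilon}\le\beta_{n,\varepsilon}.$$

Theorem 1(iii) now follows from part (i). $\square$

### C. Finitely correlated states

Let $\tau$ be generated by $\mathcal M$ and an invariant memory state $\nu$. The support of $\nu$ is invariant, so we may restrict the memory to it. Then $\tau_n\in\mathscr B_n$, and every element of $\mathscr B_n$ is at most $c'\tau_n$. Theorem 3(b) gives the existence of $d_j$. It also gives (S4) and (S5) for $\omega^j_n$ against $\tau_n$, with $\Lambda=d_j$.

Let $d_*$ be the minimum in Corollary 5. For $r<d_*$, use Lemma 8(i) to combine tests, at a slightly larger rate, for all components with $d_j\ge d_*$. The combined test has rate at least $r$. Its type-I error is asymptotically at most $\sum_{j:d_j<d_*}p_j$, which is less than $\varepsilon$.

At any rate above $d_*$, (S5) shows that all components with $d_j\le d_*$ are rejected with probability tending to one. Their total weight exceeds $\varepsilon$. This proves Corollary 5. $\square$

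### D. Two examples

*Adaptivity helps.* Let $\mathcal N$ always emit $0$, and let $|S|=|A|=d$. Let $\mathcal M$ test $SA$ for a maximally entangled state, emit $0$ on success and $1$ on failure, and reset $S$ to $I/d$. By Lemma 7, an adaptive adversary passes every round, so the exponent is $0$. A non-adaptive adversary, who prepares $SA_1\cdots A_n$ in advance, passes each round after the first with conditional probability $d^{-2}$. The exponent is then $2\log d$.

*Tester inputs break the strong converse.* Let the device store a bit, and let the tester choose between two commands. On *read*, the device emits the bit and resamples it uniformly. On *wait*, the null device emits $0$, while the alternative emits $0$ if its bit is $0$ and a uniform bit otherwise.

Suppose the tester reads, waits $n-2$ times and reads again. It accepts if all waits gave $0$ and the last read gave $1$. For any initial memories, the errors are $1/2$ and $2^{-(n-1)}$. So the exponent at $\varepsilon=1/2$ is at least $\log2$.

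Now take uniform initial bits. Under the null, the decision to wait is independent of the current bit. The log-likelihood ratio of the transcript and the stored bits together is $\log2$ times the number of waits with bit $1$. Every strategy thus has relative entropy at most $\frac n2\log2$. The data-processing bound

$$D\ge(1-\varepsilon)D_{{\rm H},\varepsilon}-\log2 \tag{S7}$$

limits the exponent at $\varepsilon=1/4$ to $\frac23\log2$.

## IV. A source without a Stein exponent

We prove Theorem 2. The output basis is labelled by $\mathtt0,\mathtt p,\mathtt a,\mathtt b,\bot$.

### A. The rewriting system

Let $\mathcal W$ consist of the words $\mathtt p^k$ and $\mathtt p^ky^ix^l$, where $k,l\ge1$, $i\ge0$ and $\{x,y\}=\{\mathtt a,\mathtt b\}$. Define $f:\mathcal W\to\mathcal W$ by

$$f(\mathtt p^k)=\mathtt p^k\mathtt a,\qquad f(\mathtt p^ky^ix^l)=\mathtt p^ky^{i+2}x^{l-1}.$$

This map is injective and increases length by one. After the prefix $\mathtt p^k$, the successive images of $\mathtt p^k$ read

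$$\mathtt a,\quad\mathtt{bb},\quad\mathtt{aab},\quad\mathtt{aaaa},\quad\mathtt{bbaaa},\quad\mathtt{bbbbaa},\quad\dots$$

In $l$ steps, $x^l$ becomes $y^{2l}$.

Let $s(c)=2$ if $c$ ends in $\mathtt b$, and $s(c)=1$ otherwise. Put $s_t=s(f^t(\mathtt p^k))$, which does not depend on $k$. For $t\ge1$, we have $s_t=1$ when $\lfloor\log_2t\rfloor$ is even and $s_t=2$ when it is odd. Hence

$$\liminf_n\frac1n\sum_{t<n}s_t=\frac43,\qquad\limsup_n\frac1n\sum_{t<n}s_t=\frac53. \tag{S8}$$

Set $\lambda_t=2^{-(s_0+\dots+s_{t-1})}$, with $\lambda_0=1$.

Read the two words $c\mathtt0$ and $f(c)$ in parallel, as one word of letter pairs. As $c$ ranges over $\mathcal W$, we obtain exactly the words

$$(\mathtt p,\mathtt p)^k(\mathtt0,\mathtt a),\qquad(\mathtt p,\mathtt p)^k(y,y)^i(x,y)(\mathtt0,y),\qquad(\mathtt p,\mathtt p)^k(y,y)^i(x,y)^2(x,x)^j(\mathtt0,x),$$

with $k\ge1$ and $i,j\ge0$. This language is regular and prefix-free. It has $O(n^2)$ proper prefixes of length $n$, and none of them contains $\mathtt0$.

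Fix a deterministic finite automaton for the language, with initial state $z_0$, and delete the states from which acceptance is impossible. We may assume that each non-accepting state $z$ records the last pair read. Then, just before acceptance, $s(c)$ is a function $s(z)$ of the state.

### B. The channel

The memory has basis vectors $|z,1\rangle,|z,2\rangle$ for each non-accepting $z$, together with $|{\rm done}\rangle,|{\rm on}\rangle,|{\rm off}\rangle$. We define Kraus operators from $S$ to $SB$.

For each transition from $z$ to a non-accepting $z'$ on a pair $(\ell_1,\ell_2)$, include

$$|z',1\rangle\langle z,1|\otimes|\ell_1\rangle+|z',2\rangle\langle z,2|\otimes|\ell_2\rangle .$$

For each accepting transition from $z$ on $(\ell_1,\ell_2)$, include

$$|{\rm done}\rangle\langle z,2|\otimes|\ell_2\rangle-2^{-s(z)}|{\rm done}\rangle\langle z,1|\otimes|\ell_1\rangle .$$

Finally, include the two operators

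$$|{\rm done}\rangle\langle{\rm done}|\otimes|\mathtt0\rangle,\qquad|{\rm on}\rangle\langle{\rm on}|\otimes|\mathtt p\rangle+|{\rm off}\rangle\big(\langle{\rm on}|+\langle{\rm off}|\big)\otimes|\mathtt0\rangle .$$

Call the resulting completely positive map $\mathcal K$. The initial memory vector is $(|z_0,1\rangle+|z_0,2\rangle+|{\rm on}\rangle)/\sqrt3$.

Write $|c\rangle$ for the word $c$ padded with zeros to length $n$. Three times the output of $n$ uses of $\mathcal K$ is

$$\Sigma_n=|w\rangle\langle w|+\sum_{c\in\mathcal W,\ |c|<n}|w_c\rangle\langle w_c|+\Delta_n, \tag{S9}$$

where

$$|w\rangle=|\mathtt0^n\rangle+\sum_{k=1}^{n-1}|\mathtt p^k\rangle,\qquad|w_c\rangle=|f(c)\rangle-2^{-s(c)}|c\rangle .$$

To see this, list the Kraus sequences that do not annihilate the initial vector.

- Repeating the last operator produces $|{\rm off}\rangle|w\rangle+|{\rm on}\rangle|\mathtt p^n\rangle$.
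- A path of the automaton that accepts within $n$ steps produces $|{\rm done}\rangle|w_c\rangle$.
- A path that reads a proper prefix $(c_1,c_2)$ of length $n$ produces $|z,1\rangle|c_1\rangle+|z,2\rangle|c_2\rangle$.

After tracing out the memory, $\Delta_n$ collects $|\mathtt p^n\rangle\langle\mathtt p^n|$ and the terms from proper prefixes. It is diagonal and is supported on words without $\mathtt0$. It also satisfies

$$\|\Delta_n\|=O(n^2),\qquad\Delta_n\ge\sum_{c\in\mathcal W,\ |c|=n}|c\rangle\langle c|. \tag{S10}$$

To obtain a channel, choose $\gamma\in(0,1]$ with $\gamma\mathcal K^\dagger(I)\le I$, and set

$$\mathcal M(\xi)=\gamma\mathcal K(\xi)+\operatorname{Tr}\big[(I-\gamma\mathcal K^\dagger(I))\xi\big]\,|{\rm off}\rangle\langle{\rm off}|\otimes|\bot\rangle\langle\bot|.$$

Its output is $\sigma_n=\gamma^n\Sigma_n/3+\sigma_n'$, where $\sigma'_n\ge0$ is supported on words containing $\bot$. Put

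$$L_n=-\log(\gamma^n\lambda_n^2)=n\log\frac1\gamma+2\log2\sum_{t<n}s_t .$$

We show that $D_{{\rm H},\varepsilon}(\rho_n\|\sigma_n)=L_n+O(\log n)$ for each fixed $\varepsilon$.

### C. The error probability

*1) Converse part.* For $1\le k<n$, a telescoping sum gives

$$|\mathtt p^k\rangle=\frac{|f^{n-k}(\mathtt p^k)\rangle}{\lambda_{n-k}}-\sum_{t=0}^{n-k-1}\frac{|w_{f^t(\mathtt p^k)}\rangle}{\lambda_{t+1}} .$$

Substitute this into $|\mathtt0^n\rangle=|w\rangle-\sum_{k=1}^{n-1}|\mathtt p^k\rangle$. We obtain a combination of at most $n^2$ distinct vectors from (S9) and (S10), with coefficients of modulus at most $1/\lambda_n$. By the Cauchy–Schwarz inequality,

$$\rho_n\le n^2\lambda_n^{-2}\Sigma_n\le3n^2e^{L_n}\sigma_n .$$

So both $D(\rho_n\|\sigma_n)$ and $D_{{\rm H},\varepsilon}(\rho_n\|\sigma_n)$ are at most $L_n+O(\log n)$.

*2) Achievable part.* Fix an integer $J\ge2/\varepsilon$. For $n>J$, let

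$$|\phi\rangle=|\mathtt0^n\rangle-\frac1J\sum_{k=1}^J\sum_{t=0}^{n-k}\lambda_t\,|f^t(\mathtt p^k)\rangle .$$

Since $\lambda_t\le2^{-t}$, we have $1\le\|\phi\|^2\le1+2/J$. The projector onto $\phi$ therefore has type-I error at most $\varepsilon$.

By construction, $\langle w|\phi\rangle=0$. Also $\langle w_c|\phi\rangle=0$ for every $c$. On the $J$ orbits used in $\phi$, this is the relation $\lambda_{t+1}=2^{-s_t}\lambda_t$. For $c$ outside these orbits, injectivity of $f$ shows that $f(c)$ is outside them too.

So only $\Delta_n$ contributes to the type-II error. The only words in $\phi$ without $\mathtt0$ are $f^{n-k}(\mathtt p^k)$, with coefficients $-\lambda_{n-k}/J$. Since $\lambda_{n-k}\le4^J\lambda_n$, we get

$$\langle\phi|\sigma_n|\phi\rangle=O(n^2)\,\gamma^n\lambda_n^2 .$$

Hence $D_{{\rm H},\varepsilon}(\rho_n\|\sigma_n)\ge L_n-O(\log n)$.

Applying (S7) with $\varepsilon$ arbitrarily small also gives $D(\rho_n\|\sigma_n)=L_n+o(n)$. Theorem 2 now follows from (S8). $\square$

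## V. Computational aspect of the exponent

### A. Positive definite Choi operators

We prove Theorem 6(i). Write $D_m=D(\mathscr A_m\|\mathscr B_m)$. Every element of $\mathscr B_m$ is at least $(\delta/|B|)^mI$, so $a_m\le m\log(|B|/\delta)$. The lower bound follows from $D^{\rm adv}\ge a_m/m$ and Lemma 9.

For the upper bound, the adversary uses the environment to restart the device. Put $p=\delta/(2d)$, and let $\xi_{SAR}$ be any initial state. The map $\mathcal N_0(\cdot)=p\operatorname{Tr}(\cdot)\,\xi_S\otimes I/|B|$ satisfies $\mathcal N_0\le\frac\delta2\mathcal R$ in the completely positive order. Hence $\mathcal N_1=\mathcal N-\mathcal N_0\ge\frac\delta2\mathcal R$.

Consider the extension of $\mathcal N$ that flags which of $\mathcal N_0,\mathcal N_1$ occurred and, in the first case, prepares all of $\xi_{SAR}$. Every extension of a channel can be obtained by acting on its Stinespring environment. So the adversary can attempt, in any round, a flagged restart in the state $\xi$. The attempt succeeds with probability exactly $p$, whatever the current state. The same holds for $\mathcal M$.

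Choose $m$-round strategies whose outputs $\rho_m,\sigma_m$ attain $D_m$. Under either hypothesis, a *cycle* consists of the chosen strategy followed by restart attempts until one succeeds. The numbers $g$ of attempts are independent and geometric with mean $1/p$, under both hypotheses. Given these numbers, the output is a tensor product over cycles.

For a cycle with $g$ attempts, the null output $\rho'$ extends $\rho_m$. The alternative output satisfies $\sigma'\ge(\delta/(2|B|))^g\sigma_m\otimes I$. Operator monotonicity of the logarithm and the bound $H(B^g|B^m)\ge-g\log|B|$ give

$$D(\rho'\|\sigma')\le D_m-H(B^g|B^m)_{\rho'}+g\log\frac{2|B|}\delta\le D_m+g\log\frac{2|B|^2}\delta .$$

The first $km$ outputs lie within the first $k$ cycles. Joint convexity and data processing therefore yield

$$D_{km}\le k\Big(D_m+\frac1p\log\frac{2|B|^2}\delta\Big).$$

Divide by $km$ and apply Theorem 1(i). $\square$

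### B. Uncomputability

We prove Theorem 6(ii). A rational probabilistic automaton over $\{0,1\}$ has a finite state set $Q$, an accepting subset $F$, a rational initial distribution $\pi$ and rational stochastic matrices $P_0,P_1$. Let $\operatorname{acc}(w)$ be the mass of $F$ under $\pi P_w=\pi P_{w_1}\cdots P_{w_{|w|}}$. Given such an automaton and a rational $\lambda\in[0,1]$, it is undecidable whether $\operatorname{acc}(w)>\lambda$ for some word $w$ [24,25].

By complementing $F$ and adding two absorbing states, we can replace $\operatorname{acc}$ by $(1-\operatorname{acc}+\lambda)/2$. Hence it is undecidable whether

$$\operatorname{acc}(w)\ge\tfrac12\qquad\text{for all }w. \tag{S11}$$

We build $\mathcal N$ with a qubit input, output letters $0,1,\#$, and memory $S=\mathbb C^Q\oplus\mathbb C^Q\oplus\mathbb C^2\oplus\mathbb C$. The four summands are called *run*, *check*, *verify* and *alarm*. The channel first measures which summand is occupied. In the first three, it emits a fresh uniform letter. It updates the memory as follows.

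- *Run.* Discard the input and measure $z\in Q$. If the emitted letter is $x\in\{0,1\}$, update $z$ according to $P_x$. If it is $\#$, keep $z$ and go to *check*.
- *Check.* Measure $z\in Q$ and an input bit $y$. If $y=1$ and $z\notin F$, go to *alarm*. Otherwise store $|y\rangle$ and go to *verify*.
- *Verify.* Test the stored qubit and the input for the Bell state $(|00\rangle+|11\rangle)/\sqrt2$. On success, draw $z$ from $\pi$ and go to *run*. On failure, go to *alarm*.
- *Alarm.* Emit a letter with distribution $q$ and remain in *alarm*.

The Choi operator is rational. We show that the exponent is $0$ if (S11) holds and $D(q\|q_0)$ otherwise.

*Suppose that (S11) holds.* The adversary starts the device in *run* with distribution $\pi$. By Lemma 7, it can choose any extension of the memory to $SA$, separately for each string of past outputs. As long as no alarm occurs, that string determines the current summand and the word $w$ read since the last restart.

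In *check*, the adversary sets $y=1$ with probability $1/(2\operatorname{acc}(w))$ if $z\in F$, and sets $y=0$ otherwise. There is no alarm, and the stored qubit is maximally mixed given the outputs. In *verify*, it chooses the Bell state as the extension, so the test succeeds. The alarm never occurs. Thus $q_0^{\otimes n}\in\mathscr A_n$, and the exponent is $0$.

*Suppose that $a=\operatorname{acc}(w)<1/2$ for some $w$.* Fix any strategy, given by operators $\xi^t$ as in Lemma 7. For an output string $x$ of length $t$, let $\theta(x)$ be the trace of the non-alarm part of $\langle x|\mathcal N(\xi^t)|x\rangle$. The corresponding diagonal block of $\xi^{t+1}$ extends this operator. So appending a letter multiplies $\theta$ by at most $1/3$.

Consider appending the word $v=00\#00\,w\,\#00$, of length $\ell=|w|+8$.

1. After the first $00$, the non-alarm part lies entirely in *run*.
2. After the next $\#00$, it is proportional to $\pi$.
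3. After $w\#$, it lies in *check* and is proportional to $\pi P_w$.
4. Up to this constant and the factor $1/3$, the check leaves a stored qubit $\operatorname{diag}(p_0,p_1)$ with $p_0+p_1\le1$ and $p_1\le a$.

By monotonicity of the fidelity, every extension of this qubit passes the Bell test with weight at most

$$\tfrac12\big(\sqrt{p_0}+\sqrt{p_1}\big)^2\le\tfrac12+\sqrt{a(1-a)}=:\kappa<1 .$$

Thus appending $v$ multiplies $\theta$ by at most $\kappa3^{-\ell}$. Summing over strings, the probability of being outside *alarm* after $j\ell$ rounds is at most $\big(1-(1-\kappa)3^{-\ell}\big)^j$. There is therefore a fixed time $t$ at which the alarm has probability at least $3/4$, for every strategy.

The alarm is absorbing. So the distribution of the last $n-t$ outputs, measured in the letter basis, is at least $\frac34q^{\otimes(n-t)}$. The classical Stein test on these outputs has type-I error at most $1/4+o(1)$ and exponent $D(q\|q_0)$. Theorem 1(i) with $\varepsilon=1/2$ gives $D^{\rm adv}\ge D(q\|q_0)$. Starting the device in *alarm* gives the reverse inequality.

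An algorithm as in Theorem 6(ii) would therefore decide (S11). $\square$

## VI. Useful properties

**Lemma 8** (Combining tests).

*(i) For tests $P_1,\dots,P_l$ and $n\ge1$, there is a test $T$ with $\frac n{n+1}P_j\le T\le n\sum_iP_i$ for all $j$.*

*(ii) Inequality (2) holds for all tests $T,T'$.*

*Proof.* For $t>0$, the function $g_t(x)=x/(x+t)$ is operator monotone. For a test $P$ and $u\ge0$, it satisfies $g_t(uP)\ge\frac u{u+t}P$.

For (i), take $T=g_{1/n}(\sum_iP_i)$.

For (ii), put $W=uT+vT'$ and use

$$\log(I+W)=\int_1^\infty g_t(W)\,\frac{dt}t .$$

Bound $W\ge uT$ for $t\le u$, and $W\ge vT'$ for $t>u$. This gives

$$\log(I+W)\ge T\int_1^u\frac{u\,dt}{t(u+t)}+T'\int_u^\infty\frac{v\,dt}{t(v+t)},$$

which is (2). $\square$

The last lemma uses the standard technique of binning a spectrum; compare [19].

**Lemma 9** (Loss under measurement). *Let $\rho$ be a state and $\sigma\ge0$, in dimension $N$, with $D_{\rm M}=D_{\rm M}(\rho\|\sigma)<\infty$. Then*

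$$D(\rho\|\sigma)\le D_{\rm M}+2+\log\big(1+\log N+D_{\rm M}+\log\operatorname{Tr}\sigma\big).$$

*Proof.* By scaling, assume $\operatorname{Tr}\sigma=1$. Finiteness of $D_{\rm M}$ implies $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. For $j\ge0$, let $P_j$ be the spectral projector of $\sigma$ for $(e^{-j-1},e^{-j}]$. Put

$$p_j=\operatorname{Tr}\rho P_j,\qquad\bar\jmath=\sum_jjp_j,\qquad\rho'=\sum_jP_j\rho P_j.$$

Then $D(\rho\|\sigma)\le-H(\rho)+\bar\jmath+1$. Measuring in a common eigenbasis of $\rho'$ and the $P_j$ gives $D_{\rm M}\ge-H(\rho')+\bar\jmath$. In particular, $\bar\jmath\le D_{\rm M}+\log N$.

The Araki–Lieb inequality, applied after the isometry $\sum_jP_j\otimes|j\rangle$, gives $H(\rho')\le H(\rho)+H(p)$. The geometric distribution maximizes entropy at a given mean, so $H(p)\le1+\log(1+\bar\jmath)$. Combining these bounds proves the lemma. $\square$
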